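# How Much Can Rescaling Achieve? Sharp Limits for the Nonnegative Garrote with Linear Initial Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonnegative garrote fits an additive model by multiplying each component of an initial estimate by a scalar. We determine the best accuracy that this can give when the initial estimate is linear in the response. The noise is Gaussian, and the Sobolev norms of order $m\ge1$ of the $p$ components lie in an $\ell_q$ ball, $0<q\le1$. Put $\rho=2mq/(2-q)$. For a uniform design and $p\ge n$ polynomial in the sample size $n$, the best worst-case squared error is of order $n^{-2m/(2m+1+\rho)}$, even if an oracle chooses the factors. Up to logarithms, the minimax rate has $\max(1,\rho)$ in place of $1+\rho$. In the same setting we find the exact rate with any fixed number $L$ of linear pieces per component. To close the gap, $L\sim\log\log n/|\log\rho|$ pieces are necessary and sufficient if $\rho\ne1$, and $L\asymp\log n/\log\log n$ if $\rho=1$. Refitting the selected components by a spline with a common smoothing parameter obeys the same lower bound as one piece, for the sum of the integrated and in-sample errors.

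## 1 Introduction

Suppose that we observe $(y_1,x_1),\dots,(y_n,x_n)$ with $x_i\in[0,1]^p$ and

$$y_i=f(x_i)+\epsilon_i,\qquad f(x_i)=f_1(x_{i1})+\dots+f_p(x_{ip}).\tag{1}$$

The errors are independent $N(0,1)$ variables, independent of the design, and each $f_j$ integrates to zero. This is the main effects part of the functional ANOVA model (Wahba, 1990). When most components are small, one hopes to gain accuracy by shrinking or deleting them.

Yuan (2007) did so by extending the nonnegative garrote of Breiman (1995). One computes initial estimates $\tilde f_j$ and reports $\sum_jd_j\tilde f_j$, where the factors $d_j\ge0$ solve a quadratic program. For fixed $p$, his theorem gives consistent selection, with an error bound slower than that of the initial estimate. He asked whether such a loss is unavoidable, and suggested refitting the selected components. Cantoni, Mills Flemming and Ronchetti (2011) and Antoniadis, Gijbels and Verhasselt (2012) developed related spline procedures.

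Much is now known about what other estimators can achieve for large $p$ (Koltchinskii and Yuan, 2010; Raskutti, Wainwright and Yu, 2012; Tan and Zhang, 2019). The work closest to ours is Yuan and Zhou (2016). They found the minimax rate when the Sobolev norms of the components lie in an $\ell_q$ ball, $q<1$, and attained it by nonconvex constrained least squares. They also argued heuristically that a certain mixed $\ell_1$ penalty cannot suit both one strong component and many weak ones. That conflict is our starting point. Linear smoothers are known to be suboptimal over inhomogeneous classes (Donoho and Johnstone, 1998; Sadhanala and Tibshirani, 2019). Those results do not apply to the garrote, whose factors are nonlinear functions of the data.

In this paper we give a lower bound for every method that rescales linear initial estimates, and show that the garrote attains it under a uniform design. The loss relative to the minimax rate is a power of $n$. No change of penalty or tuning rule can remove it, since the bound holds for oracle factors. It can be removed by splitting each component into pieces, and we find how many are needed. The bounds allow limited data-driven smoothing. They do not cover the unrestricted choice of $p$ separate smoothing parameters, such as the componentwise GCV described by Yuan (2007).

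Section 2 defines the estimators and the rates. Section 3 gives the lower bounds, and Section 4 the matching upper bound. Section 5 evaluates some examples and Section 6 concludes. All proofs are in the appendix.

## 2 Method

Let $\varphi_k(t)=\sqrt2\cos(\pi kt)$ for $k\ge1$, and let $\varphi_{jk}$ be $\varphi_k$ applied to the $j$th coordinate. For $g=\sum_k\theta_k\varphi_k$, the Sobolev norm is $\|g\|_{\mathcal H}^2=\sum_kk^{2m}\theta_k^2$. Throughout, $m\ge1$ and $0<q\le1$ are fixed, and

$$\mathcal F=\Big\{f=\sum_{j=1}^pf_j:\ \sum_{j=1}^p\|f_j\|_{\mathcal H}^q\le1\Big\}.$$

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $Y=(y_1,\dots,y_n)'$. Constants $c,C>0$ depend only on $m$ and $q$.

A *linear initial estimate with $L$ pieces* is a family of linear maps $S_{jl}$, $j\le p$, $l\le L$, from $\mathbb R^n$ to square integrable, mean zero functions of the $j$th coordinate. The maps may depend on the design in any measurable way. A *rescaling* is a function

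$$f_d=\sum_{j=1}^p\sum_{l=1}^Ld_{jl}\,S_{jl}Y,\qquad d\in\mathbb R^{pL}.\tag{2}$$

The garrote is the rescaling that minimizes

$$\tfrac12\|Y-f_d\|_n^2+\lambda\sum_{j,l}d_{jl}\quad\text{subject to } d_{jl}\ge0.\tag{3}$$

The usual garrote has $L=1$. Smoothing splines, P-splines and series estimates with given smoothing parameters are all linear initial estimates. The parameters may differ between components.

To describe the rates, put $s_0=0$ and

$$\rho=\frac{2mq}{2-q},\qquad s_L=\sum_{i=0}^{L-1}\rho^{-i},\qquad \delta_L=1+\frac{\rho}{s_L}=\frac{1+\rho+\dots+\rho^L}{1+\rho+\dots+\rho^{L-1}}.$$

Define

$$R_L=\min\Big\{\big(p^{1/s_L}/n\big)^{\frac{2m}{2m+1}},\ \ n^{-\frac{2m}{2m+\delta_L}}\Big\}.\tag{4}$$

The second term is the smaller one when $p\ge n$. It has the form of the classical nonparametric rate in dimension $\delta_L$. This dimension equals $1+\rho$ at $L=1$ and decreases strictly to $\max(1,\rho)$.

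For comparison, Theorems 1 and 2 of Yuan and Zhou (2016) imply that for a uniform design, $q<1$ and $n\le p\le n^\gamma$ with $\gamma$ fixed, the minimax rate over $\mathcal F$ is

$$\psi_n=(\log p/n)^{1-q/2}+n^{-2m/(2m+1)}.\tag{5}$$

Since $1-q/2=2m/(2m+\rho)$, this corresponds to dimension $\max(1,\rho)$, up to a logarithmic factor.

## 3 Lower Bounds

Our first result allows both the initial estimate and the factors to be chosen with knowledge of the data and of $f$.

**Theorem 1** *Let $n,p,L,M\ge1$, and let the design be fixed or random with any distribution. For any $M$ linear initial estimates with $L$ pieces there is an $f\in\mathcal F$ such that, with probability at least $3/4$, every rescaling $f_d$ of every one of them satisfies*

$$\|f_d-f\|^2\ge c\,(L^2\log 2M)^{-\kappa}R_L,\qquad \kappa=2m+1+2/q.$$

Take $L=M=1$ and $p\le n^{\rho/(2m+1+\rho)}$. The bound is then $c(p/n)^{2m/(2m+1)}$. Under a uniform design this order is already achieved by keeping the first $K\asymp(n/p)^{1/(2m+1)}$ empirical coefficients $\langle Y,\varphi_{jk}\rangle_n$ of every component, since the risk of that estimate is at most $K^{-2m}+CpK/n$. In this range of $p$, therefore, rescaling gains nothing in worst-case order over a linear estimate that performs no selection.

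The parameter $M$ accounts for tuning. Suppose that $n^{o(1)}$ smoothing parameters are chosen from grids of polynomial size, by GCV or any other rule. Then $\log M=n^{o(1)}$, and the exponent of $n$ in the bound is unchanged.

We next turn to refitting. For $\tau\in(0,\infty]^p$, let $\hat f^\tau$ be the smoothing spline that minimizes

$$\Big\|Y-\sum_jg_j\Big\|_n^2+\sum_j\tau_j\|g_j\|_{\mathcal H}^2,\tag{6}$$

where $\tau_j=\infty$ deletes the $j$th component. There are too many subsets of components for Theorem 1 to be useful here, but the same rate appears.

**Theorem 2** *Fix $L$, let $p\ge2L+2$, and let the $x_i$ be independent and uniform on $[0,1]^p$. There are $c_L>0$ and functions $f=f^{(n,p)}\in\mathcal F$ such that, with probability tending to one as $n\to\infty$,*

$$\|\hat f^\tau-f\|^2+\|\hat f^\tau-f\|_n^2\ge c_LR_L$$

*simultaneously for all $\tau$ whose entries take at most $L$ distinct finite values.*

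The case $L=1$ covers any selection rule followed by a spline refit with one smoothing parameter, however that parameter is chosen.

## 4 Asymptotic Properties

All three theorems rest on the same $L+1$ types of signal. Put $A_L=\min\{p^{1/s_L},n^{\rho/(\rho+(2m+1)s_L)}\}$. For $1\le A\le A_L$ and $l=0,\dots,L$, let

$$R=(A/n)^{\frac{2m}{2m+1}},\qquad N_l=A^{s_{L-l}},\qquad D_l=R^{-1/(2m)}N_l^{-1/\rho}.\tag{7}$$

Substitution, using $s_{i+1}=1+s_i/\rho$, gives

$$1=N_L\le\dots\le N_0\le p,\qquad 1\le D_0\le\dots\le D_L\le n^{1/3},$$

$$N_l^{-2/q}D_l^{-2m}=R/N_l\quad(l\le L),\qquad R/N_l=D_{l+1}/n\quad(l<L).\tag{8}$$

Unless stated otherwise we take $A=A_L$. Then $R=R_L$, and either $N_0=p$ or $D_0=1$. For fixed $L$, $D_1$ is at least a positive power of $n$. Indeed, $D_1$ decreases in $A$, and it equals $A^{\rho^{-L}}$ at $A=n^{\rho/(\rho+(2m+1)s_L)}$.

A signal of *level* $l$ has about $N_l$ components of Sobolev norm $N_l^{-1/q}$, with frequencies up to $D_l$. By the first identity in (8), missing frequency $D_l$ in these components costs $R$. By the second, fitting $D_{l+1}$ frequencies in them also costs $R$. To beat $R$ one thus needs $L+1$ different amounts of smoothing.

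The same numbers tell us where to split the components. Let $\omega=\log(np)$ and $K_0=0$, and for $1\le l\le L$ let $K_l$ be the least power of two that is at least $\max(D_l,\omega)$. Define

$$S_{jl}Y=K_l^{-1}\sum_{K_{l-1}<k\le K_l}\langle Y,\varphi_{jk}\rangle_n\,\varphi_{jk}.\tag{9}$$

**Theorem 3** *Let the $x_i$ be independent and uniform on $[0,1]^p$. There are $C_0,C,n_0$, depending only on $m$ and $q$, such that the following holds for all $n\ge n_0$, $p\le\exp(n^{1/3})$, $L\ge1$ and $f\in\mathcal F$. With probability at least $1-C/n$, any garrote estimate $\hat f$ given by (3) and (9) with $\lambda=C_0/n$ satisfies*

$$\|\hat f-f\|^2+\|\hat f-f\|_n^2\le C(R_L+\Delta),\qquad \Delta=\min\{p\omega/n,\ (\omega/n)^{1-q/2}\}.$$

Say that a sequence of estimates *attains* a rate if, for large $n$ and every $f\in\mathcal F$, its squared $L_2$ error is at most a fixed multiple of that rate with probability at least $1/2$.

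**Corollary 4** *Consider a uniform design and rescalings of one linear initial estimate with $L$ pieces.*

*(i) If $L$ is fixed and $\log p\le n^{o(1)}$, the best attainable rate is $R_L$, and the garrote attains it.*

*(ii) Let $n\le p\le n^\gamma$ with $\gamma$ fixed. To attain $\psi_n$ it is necessary that*

$$L\ge(1-o(1))\frac{\log\log n}{|\log\rho|}\quad(\rho\ne1),\qquad L\ge c\,\frac{\log n}{\log\log n}\quad(\rho=1).$$

*The garrote attains $\psi_n$ with $L=\lceil\log\log n/|\log\rho|\rceil$ and $L=\lceil\log n/\log\log n\rceil$, respectively.*

Shrinking blocks of coefficients is a classical device (Cai, 1999; Cavalier and Tsybakov, 2001), and the recursion behind (7) resembles the grids used for batched bandits by Perchet et al. (2016). What Corollary 4 adds is the number of blocks required, and the fact that no other $L$ linear maps give a better exponent.

## 5 Numerical Examples

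Table 1 evaluates (4) for $m=2$, the smoothness associated with cubic splines.

**Table 1: Exponent $r$ in the best rate $n^{-r}$, for $m=2$ and polynomial $p\ge n$**

| $q$ | $\rho$ | $L=1$ | $L=2$ | $L=3$ | Minimax, up to logarithms |
|---|---|---|---|---|---|
| 2/9 | 1/2 | 8/11 | 24/31 | 56/71 | 4/5 |
| 2/5 | 1 | 2/3 | 8/11 | 3/4 | 4/5 |
| 2/3 | 2 | 4/7 | 12/19 | 28/43 | 2/3 |

Consider the middle row with $L=1$. One signal is a single component of squared norm $n^{-2/3}$ at frequency $n^{1/6}$. Another has $n^{1/6}$ low frequency components, each of squared norm $n^{-5/6}$. A smoother that retains the first signal puts noise of squared norm $n^{-5/6}$ into each component of the second. Keeping those components and deleting them both cost $n^{-2/3}$. Two pieces, ending at frequencies $n^{1/11}$ and $n^{2/11}$, improve the rate to $n^{-8/11}$.

## 6 Conclusion

Under a uniform design, the garrote with a suitable linear initial estimate has the best rate of all rescaling methods over $\mathcal F$. Its limitation comes from having only one factor per component. Theorem 1 also applies when the initial fit includes a constant and interactions, defined by Lebesgue averaging. These terms are orthogonal to the main effects, so they can only increase the error at an additive $f$.

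Our upper bound uses independent covariates and known $m$ and $q$. We do not claim that the power $\kappa$ is sharp. The exact trade-off when $\log M$ is a power of $n$ remains open.

## Appendix

For a finite rank linear map $W$, let $\mathrm{tail}_r(W)$ be its Frobenius distance from the maps of rank at most $r$. Equivalently, it is the minimum of $\|\Pi W\|_F$ over orthogonal projections $\Pi$ whose kernel has dimension at most $r$. It does not increase when $W$ is restricted to a subspace.

The first lemma deals with the dependence of the factors on the data. It is a quantitative relative of the fact that locally linearly dependent operators have a combination of low rank (Amitsur, 1965; Brešar and Šemrl, 1999). The proof uses the standard pairing of the area formula with Bézout's bound, by which a square polynomial system has at most as many nonsingular solutions as the product of its degrees.

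**Lemma 1** *Let $W_0,\dots,W_L$ be linear maps from a Euclidean space to a Hilbert space, let $W(d)=W_0-\sum_{i=1}^Ld_iW_i$, and let $g$ be standard Gaussian. If $k\ge L\ge1$ and $\mathrm{tail}_{k+L}(W(d))\ge\sigma>0$ for all $d$, then*

$$P\big(\min_d\|W(d)g\|\le\sigma/72\big)\le2^{-k}.$$

*Proof.* We may take the target space to be finite dimensional. Choose a largest subfamily of $W_1,\dots,W_L$ whose values at some point are linearly independent. They are then independent on an open set $O$ of full measure, and on $O$ they span the values of the others. Discard the others.

On $O$, let $Z(g)$ have columns $W_ig$, let $d(g)$ be the least squares coefficient vector, and put $F(g)=W(d(g))g$. These functions are smooth. The derivative of $F$ is $\dot F(g)=W(d(g))-Z(g)\dot d(g)$, and the last term has rank at most $L$. Hence

$$\mathrm{tail}_k(\dot F(g))\ge\sigma.\tag{10}$$

Let $\Gamma$ and $Q$ be independent standard Gaussian matrices, with $k+1$ columns and $k$ rows respectively. For $w$ in the unit sphere $\mathbb S^k$ with $\Gamma w\in O$, define $\Psi(w)=QF(\Gamma w)\in\mathbb R^k$. Let $J(w)$ be the absolute Jacobian of $\Psi$ on the sphere. Put $t=\sigma/72$ and

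$$I=\int_{\mathbb S^k}J(w)\,1\{\Gamma w\in O,\ \|\Psi(w)\|\le\sqrt{2k}\,t\}\,dw.$$

We first bound $I$ from above. A point with $\Psi(w)=z$ and $J(w)\ne0$ gives a solution $(w,d)$ of

$$\|w\|^2=1,\qquad QW(d)\Gamma w=z,\qquad Z(\Gamma w)'W(d)\Gamma w=0.$$

This solution is nonsingular. Indeed, the derivative of the last block in $d$ is the invertible matrix $-Z'Z$, and its Schur complement is the derivative of $w\mapsto(\|w\|^2,QF(\Gamma w))$. There are $k+1$ equations of degree at most two and at most $L$ of degree at most three. So there are at most $2^{k+1}3^L\le12^k$ such points. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, and the area formula gives

$$I\le12^k(4\pi e)^{k/2}t^k.\tag{11}$$

Next we bound $EI$ from below. Fix $w$. Then $g=\Gamma w$ and the restriction $\Gamma_0$ of $\Gamma$ to $w^\perp$ are independent and standard Gaussian. Condition on a value $g\in O$ with $\|F(g)\|\le t$. Write $F(g)=\|F(g)\|v$ with $\|v\|=1$, and put $\xi=Qv$ and $G=(\mathrm{Id}-vv')\dot F(g)$. Then

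$$J(w)=\big|\det\big(QG\Gamma_0+\xi\,v'\dot F(g)\Gamma_0\big)\big|.$$

The determinant is affine in $\xi$, and $\xi$ is independent of $(QG,\Gamma_0)$. The event $\|\xi\|^2\le2k$ is symmetric, has probability at least $1/2$, and implies $\|\Psi(w)\|\le\sqrt{2k}\,t$. By Jensen's inequality, the conditional mean of the integrand is at least $\frac12E|\det(QG\Gamma_0)|$.

By (10), $\mathrm{tail}_{k-1}(G)\ge\sigma$. For any matrix $H$ and standard Gaussian vector $\zeta$, the singular value decomposition and Jensen's inequality give $E\|H\zeta\|\ge\sqrt{2/\pi}\,\|H\|_F$. Thus, given the preceding columns, each column of $G\Gamma_0$ has mean distance at least $\sqrt{2/\pi}\,\sigma$ from their span. The mean volume spanned by the $k$ columns is therefore at least $(2/\pi)^{k/2}\sigma^k$. Applying $Q$ multiplies this mean by

$$\prod_{i=1}^kE\chi_i=2(2\pi)^{k/2}/\mathrm{vol}(\mathbb S^k),$$

where $\chi_i$ is the length of a standard Gaussian vector in $\mathbb R^i$. Integrating over $w$ yields $EI\ge(2\sigma)^kP(\|F(g)\|\le t)$. With (11), the probability is at most $(12\sqrt{\pi e}/72)^k\le2^{-k}$. ∎

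For the second lemma, fix the design, a component $j$ and an integer $r\ge1$. Take integers $\bar D_0\le\dots\le\bar D_L$ and numbers $a_l>0$, put $E_l=a_l^2\bar D_l^{-2m}$, and assume

$$\bar D_0\ge2r(L+1),\qquad nE_l\le\bar D_{l+1}\quad(l<L).\tag{12}$$

Let $U_l$ map $\theta\in\mathbb R^{\bar D_l}$ to $\sum_k\theta_k\varphi_k$. Let $\Phi_l$ be the $n\times\bar D_l$ matrix with entries $\varphi_k(x_{ij})$, and let $\Sigma_l=\mathrm{diag}(a_l^2k^{-2m}/\bar D_l)_{k\le\bar D_l}$. Say that a linear map $S:\mathbb R^n\to L_2[0,1]$ *serves level $l$* if

$$\mathrm{tail}_r\big(\big[(U_l-S\Phi_l)\Sigma_l^{1/2},\ -S\big]\big)^2\le E_l/1000.\tag{13}$$

**Lemma 2** *If $S_l$ serves level $l$ for $l=0,\dots,L$, then $S_0,\dots,S_L$ are linearly independent.*

*Proof.* Take the sum of the kernels of the $L+1$ projections supplied by (13), and let $\Pi$ project onto its orthogonal complement. For every $l$,

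$$\|\Pi(U_l-S_l\Phi_l)\Sigma_l^{1/2}\|_F^2+\|\Pi S_l\|_F^2\le E_l/1000.$$

Also $\mathrm{tr}(U_h'\Pi U_h)\ge\bar D_h-r(L+1)\ge\bar D_h/2$. Define linear functionals

$$\Lambda_h(S)=\mathrm{tr}(U_h'\Pi S\Phi_h)\big/\mathrm{tr}(U_h'\Pi U_h),\qquad h=0,\dots,L.$$

Let $h\le l$. Since $m\ge1$, the first $\bar D_h$ diagonal entries of $\Sigma_l$ are at least $E_l\bar D_l/\bar D_h^2$. Hence $\|\Pi(U_h-S_l\Phi_h)\|_F^2\le\bar D_h^2/(1000\bar D_l)$, and the Cauchy–Schwarz inequality gives

$$|\Lambda_h(S_l)-1|\le0.07\,(\bar D_h/\bar D_l)^{1/2}\qquad(h\le l).\tag{14}$$

For every design, $\|\Phi_h\|_F^2\le2n\bar D_h$. By (12), for all $h$ and all $l<L$,

$$|\Lambda_h(S_l)|\le2\|\Pi S_l\|_F\|\Phi_h\|_F/\bar D_h\le0.09\,(\bar D_{l+1}/\bar D_h)^{1/2}.\tag{15}$$

Comparing (14) and (15) at $h=l$ shows that $\bar D_{l+1}\ge100\bar D_l$.

Now use (14) for $h\le l$ and (15) for $h>l$. The matrix $(\Lambda_h(S_l))$ differs from the matrix $(1\{h\le l\})$ by at most $(0.07+0.09)\cdot10/9<1/2$ in the maximum row sum norm. The inverse of the latter matrix has norm at most $2$. So $(\Lambda_h(S_l))$ is invertible, which proves independence. ∎

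**Proof of Theorem 1.** Put

$$u=\lceil\log_2(32M)\rceil,\qquad k=L+u,\qquad r=k+L,\qquad B=8u(L+1)^2.$$

Suppose first that $p\ge B$. In the notation of (7), take $\bar D_l=\lceil BD_l\rceil$ and $a_l=(8BN_l)^{-1/q}$. By (8),

$$cB^{-2m-2/q}R/N_l\le E_l\le R/N_l.\tag{16}$$

Since $B\ge2r(L+1)$, condition (12) holds.

Draw $f$ independently of the design and the noise, as follows. Each component independently receives label $l\in\{0,\dots,L\}$ with probability $\min(1,BN_l/p)/(L+1)$, and otherwise receives no label. Unlabelled components are zero. A component with label $l$ is $f_j=U_l\Sigma_l^{1/2}\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors. Its squared Sobolev norm has mean $a_l^2$. The Markov and Jensen inequalities give

$$P(f\notin\mathcal F)\le\sum_{l=0}^L\frac{BN_l}{L+1}\,a_l^q=\frac18.$$

Condition on the design and consider one of the $M$ initial estimates. By Lemma 2, each $j$ has a level that no element of $\mathrm{span}(S_{j1},\dots,S_{jL})$ serves. Some level $l$ is therefore unserved for at least $p/(L+1)$ components. Let $T$ be the set of those components that receive label $l$. Then $|T|$ is binomial with mean

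$$\mu\ge\frac{\min(p,BN_l)}{(L+1)^2}\ge\max\Big\{8u,\ \frac{N_l}{(L+1)^2}\Big\}.$$

Hence $P(|T|<\mu/2)\le e^{-\mu/8}\le2^{-u}$.

Condition also on the labels, and let $j\in T$. The error $f_j-\sum_id_{ji}S_{ji}Y$ has the form $W(d)g$, where $g$ collects $\epsilon$ and all the $\zeta$'s. The restriction of $W(d)$ to $(\zeta_j,\epsilon)$ is the map in (13) with $S=\sum_id_{ji}S_{ji}$. As level $l$ is unserved, Lemma 1 applies with $\sigma^2=E_l/1000$. Thus, except with probability $2^{-k}$, the squared error in component $j$ is at least $cE_l$ for all $d$. By Markov's inequality, this holds for at least half of $T$, except with probability $2^{1-k}\le2^{-u}$.

Different components are orthogonal. Outside the two exceptional events, (16) gives

$$\inf_d\|f_d-f\|^2\ge c\mu E_l\ge cB^{-\kappa}R.\tag{17}$$

With probability at least $1-1/8-2M2^{-u}\ge13/16$, we have both $f\in\mathcal F$ and (17) for all $M$ initial estimates. Some fixed $f\in\mathcal F$ therefore satisfies (17) for all of them with probability at least $3/4$. Since $B\le CL^2\log2M$, the theorem follows when $p\ge B$.

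If $p<B$, use (7) with $A=1$, and define $\bar D_l$ and $a_l$ as before. All levels now coincide, so by Lemma 2 no map serves any of them. Give the first component label $0$ and set the others to zero. Lemma 1 and the union bound give the lower bound $cE_0\ge cB^{-2m-2/q}n^{-2m/(2m+1)}$ with the required probability. Finally $R_L\le Bn^{-2m/(2m+1)}$, because $A_L\le p<B$. ∎

The remaining proofs use a consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Under the uniform design, if a space $V$ is spanned by $D$ of the functions $\varphi_{jk}$, then with probability at least $1-2De^{-cn/D}$,

$$\big|\langle h,h'\rangle_n-\langle h,h'\rangle\big|\le\tfrac18\|h\|\|h'\|\qquad\text{for all }h,h'\in V.\tag{18}$$

**Proof of Theorem 2.** Choose disjoint sets $G_0,\dots,G_L$ of components with $|G_l|=\lceil N_l/(2L+2)\rceil\le N_l$. This is possible because the sizes sum to at most $p/2+L+1\le p$. Put $k_l=\lfloor D_l\rfloor$, $k_{L+1}=k_L$ and

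$$b_l=(L+1)^{-1/q}\sqrt{R/N_l},\qquad f=\sum_{l=0}^L\sum_{j\in G_l}b_l\varphi_{jk_l}.$$

By (8), $f\in\mathcal F$. The functions $\varphi_{jk}$ with $j\in G_l$ and $k\le k_{l+1}$, over all $l$, number at most $(L+1)nR$. As $R$ is at most a negative power of $n$, (18) holds on their span with probability tending to one. Condition on such a design.

Let $\xi_{jk}=\langle\epsilon,\varphi_{jk}\rangle_n$. Call $j\in G_l$ *typical* if $|\xi_{jk_l}|\le b_l/4$ and, when $l<L$,

$$\sum_{k\le k_{l+1},\,k\ne k_l}\xi_{jk}^2\ge\frac{D_{l+1}}{4n}=\frac{R}{4N_l}.\tag{19}$$

These Gaussian variables have a covariance matrix with eigenvalues between $7/(8n)$ and $9/(8n)$. Moreover $nR/N_l\ge D_1\to\infty$. So each $j$ is typical with probability tending to one, uniformly in $j$. By Markov's inequality, at least half of every $G_l$ is typical with probability tending to one. We work on this event, which does not involve $\tau$.

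Suppose that $\hat f=\hat f^\tau$ has $\|\hat f-f\|^2+\|\hat f-f\|_n^2\le c_LR$, where $c_L=(L+1)^{-1-2/q}/800$. Let $\hat\theta_{jk}$ be its coefficients, and put $e_{jk}=\langle f-\hat f,\varphi_{jk}\rangle_n$. For finite $\tau_j$, the normal equations of (6) read

$$\tau_jk^{2m}\hat\theta_{jk}=\xi_{jk}+e_{jk}.\tag{20}$$

For $j\in G_l$ let $Q_j=\|\hat f_j-f_j\|^2+\sum_{k\le k_{l+1}}e_{jk}^2$. By (18), $\sum_jQ_j\le2c_LR$. Each $G_l$ thus contains a typical $j$ with

$$Q_j\le8(L+1)c_LR/N_l=b_l^2/100.$$

For this $j$ we have $\hat\theta_{jk_l}\ge0.9b_l$ and $|\xi_{jk_l}+e_{jk_l}|\le0.35b_l$. Hence $\tau_j$ is finite, and (20) gives $\tau_j\le k_l^{-2m}$.

Suppose that $l<L$ and $\tau_j\le k_{l+1}^{-2m}$. Then (20) gives $|\xi_{jk}|\le|\hat\theta_{jk}|+|e_{jk}|$ for all $k\le k_{l+1}$. The left side of (19) is then at most $2Q_j\le R/(50N_l)$, a contradiction.

So $\tau$ has an entry in each of the disjoint intervals $(k_{l+1}^{-2m},k_l^{-2m}]$, $l<L$, and $(0,k_L^{-2m}]$. It takes at least $L+1$ finite values. ∎

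**Proof of Theorem 3.** Index the nonempty blocks in (9) by $b=(j,l)$, and write $K_b=K_l$ and $w_b=\sqrt{K_b/n}$. Let $V_b$ be the span of the functions in block $b$, let $f_b$ be the projection of $f$ on $V_b$, and put $\tilde f_b=K_bS_{jl}Y$. For large $n$ we have $\omega\le K_b\le4n^{1/3}$, and there are at most $e^\omega$ blocks. After a change of scale in $d$, the estimate is $\hat f=\sum_b\hat d_b\tilde f_b$ and the penalty is $C_0\sum_bw_b^2d_b$. Define

$$\mathcal S=\{b:\|f_b\|>w_b\},\qquad f_{\mathcal S}=\sum_{b\in\mathcal S}f_b,\qquad V_{\mathcal S}=\bigoplus_{b\in\mathcal S}V_b,\qquad\bar R=R+\Delta.$$

*Step 1: approximation.* We show that

$$\|f-f_{\mathcal S}\|^2+\sum_{b\in\mathcal S}w_b^2\le C\bar R.\tag{21}$$

The left side is $\sum_b\min(\|f_b\|^2,w_b^2)$ plus the energy at frequencies above $K_L$. Put $a_j=\|f_j\|_{\mathcal H}$.

The first blocks of all components contribute at most

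$$\sum_j\min(a_j^2,K_1/n)\le\min\{pK_1/n,\ (K_1/n)^{1-q/2}\}.$$

If $N_0=p$, then $pD_1/n=R$. If $D_0=1$, then $(D_1/n)^{1-q/2}=R$. Both statements follow from (8), so

$$\min\{pD_1/n,\ (D_1/n)^{1-q/2}\}\le R.\tag{22}$$

Since $K_1\le2\max(D_1,\omega)$, the first blocks contribute at most $2\bar R$.

For the rest of component $j$, let $l\ge1$ be the least index with $a_j^q\le1/N_l$. It exists because $N_L=1$. Frequencies above $K_l$ contribute at most

$$a_j^2D_l^{-2m}=a_j^2RN_l^{2/q-1}\le Ra_j^q.$$

If $l\ge2$, the nonempty blocks among $2,\dots,l$ end at distinct powers of two, each at most $2D_l$. They contribute at most $4D_l/n=4R/N_{l-1}\le4Ra_j^q$. Summing over $j$ proves (21).

*Step 2: concentration.* Let $P_{\mathcal S}$ be the orthogonal projection in $\mathbb R^n$ onto the evaluations of $V_{\mathcal S}$ at the design points. With probability at least $1-C/n$, the following statements hold.

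(a) Inequality (18) holds on $V_{\mathcal S}$ and on each space $\mathrm{span}(\varphi_{jk}:k\le K_L)$.

(b) $\|\tilde f_b-f_b\|\le Cw_b$ for all $b$.

(c) $|\langle h,h'\rangle_n|\le C\max(w_b,w_{b'})\|h\|\|h'\|$ for all $h\in V_b$, $h'\in V_{b'}$ with $b,b'$ in different components.

(d) $\|P_{\mathcal S}\epsilon\|_n^2\le C\bar R$, and $|\langle\epsilon-P_{\mathcal S}\epsilon,h\rangle_n|\le Cw_b\|h\|$ for all $b$ and $h\in V_b$.

(e) $\|f-f_{\mathcal S}\|_n^2\le C\bar R$.

For (a), note that $\dim V_{\mathcal S}\le Cn\bar R$ by (21), that $\bar R\le Cn^{-c}$, and that $n/K_L\ge n^{2/3}/4$.

For (b) and (c), unit vectors of $V_b$ are bounded by $\sqrt{2K_b}$, and $\|f\|_\infty\le C\sum_ja_j\le C$. For unit $h,h'$, the variable $y_ih(x_i)$ has second moment at most $C$ and Bernstein scale $C\sqrt{K_b}$. The variable $h(x_i)h'(x_i)$ has mean zero and variance one, and is bounded by $2\max(K_b,K_{b'})$. Let $K=K_b$ in the first case and $K=\max(K_b,K_{b'})$ in the second. Bernstein's inequality bounds the deviation of either average by

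$$C\big(\sqrt{K/n}+K^2/n\big)\le C\sqrt{K/n},$$

except with probability $2e^{-10K}$. Now take $1/4$-nets of the unit spheres, each of size at most $9^K$, and a union bound over at most $e^{2\omega}$ pairs of blocks, using $K\ge\omega$.

For (d), condition on a design satisfying (a). Then $n\|P_{\mathcal S}\epsilon\|_n^2$ is chi-squared with at most $Cn\bar R$ degrees of freedom, and $n\bar R\ge c\log n$. The functional on $V_b$ is a Gaussian vector of dimension at most $K_b$, whose covariance matrix has norm at most $9/(8n)$. The chi-squared tail bound and a union bound give (d).

For (e), use $\|f-f_{\mathcal S}\|_\infty\le C\sum_ja_j\le C$. Bernstein's inequality gives $\|f-f_{\mathcal S}\|_n^2\le2\|f-f_{\mathcal S}\|^2+C(\log n)/n$, and (21) applies.

*Step 3: in-sample error.* Put $f^*=\sum_{b\in\mathcal S}\tilde f_b$. By (21), (a), (b) and (e),

$$\|f^*-f\|^2+\|f^*-f\|_n^2\le C\bar R.\tag{23}$$

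Let $g=\hat f-f^*=\sum_bg_b$, with $g_b\in V_b$. For $b\notin\mathcal S$ we have $g_b=\hat d_b\tilde f_b$ and $\|\tilde f_b\|\le Cw_b$. Hence (d) gives

$$\langle\epsilon,g\rangle_n\le C\sqrt{\bar R}\,\|g\|_n+C_1\sum_{b\notin\mathcal S}w_b^2\hat d_b,$$

where $C_1$ does not depend on $C_0$. Take $C_0=C_1+1$, and compare the criterion at $\hat d$ with its value at the indicator vector of $\mathcal S$. This yields

$$\tfrac12\|\hat f-f\|_n^2+\sum_{b\notin\mathcal S}w_b^2\hat d_b\le C\bar R+C\sqrt{\bar R}\,\|g\|_n.$$

Together with (23), it follows that

$$\|g\|_n^2\le C\bar R,\qquad\beta:=\sum_{b\notin\mathcal S}w_b\|g_b\|\le C\bar R.\tag{24}$$

*Step 4: integrated error.* Let $w=\min_bw_b$. Since $D_0\ge1$, we have $N_0\le R^{-q/(2-q)}\le1/R$, and so $w^2\ge D_1/n=R/N_0\ge R^2$. Also $w\ge\sqrt{\omega/n}\ge\Delta$. Thus $\beta/w\le C$. By (21),

$$\alpha:=\sum_{b\in\mathcal S}w_b\|g_b\|\le C\sqrt{\bar R}\,\|g\|.$$

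Split the $j$th component of $g$ into $v_j$, from blocks in $\mathcal S$, and $u_j$, from the other blocks. Then

$$\|g\|_n^2=\Big\|\sum_jv_j\Big\|_n^2+\sum_j\big(\|u_j\|_n^2+2\langle u_j,v_j\rangle_n\big)+\sum_{j\ne j'}\langle u_j,u_{j'}+2v_{j'}\rangle_n.$$

By (a), the first two terms total at least $\frac34\|g\|^2$. By (c) and $\max(w_b,w_{b'})\le w_bw_{b'}/w$, the last term is at most $C\beta(\beta+2\alpha)/w$ in absolute value. Therefore

$$\tfrac34\|g\|^2\le C\bar R+C\sqrt{\bar R}\,\|g\|,$$

so $\|g\|^2\le C\bar R$. With (23) and (24), this completes the proof. ∎

**Proof of Corollary 4.** In (i), $\omega\le D_1$ for large $n$, so (22) gives $\Delta\le R_L$. Theorems 1 and 3 then match.

For (ii), put $\delta_\infty=\max(1,\rho)$ and $R_\infty=n^{-2m/(2m+\delta_\infty)}$. For large $n$, $R_\infty\le\psi_n=O(R_\infty\log n)$. Uniformly in $L$,

$$\log(R_L/R_\infty)\asymp(\delta_L-\delta_\infty)\log n.$$

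Here $\delta_L-\delta_\infty\asymp e^{-L|\log\rho|}$ if $\rho\ne1$, and $\delta_L-\delta_\infty=1/L$ if $\rho=1$.

If $\psi_n$ is attained, Theorem 1 forces $R_L=O(L^{2\kappa}R_\infty\log n)$. Hence either $L\ge\log n$ or $\delta_L-\delta_\infty\le C\log\log n/\log n$. This gives both lower bounds on $L$.

Conversely, $\Delta\le2\psi_n$ because $p\ge n$. For $\rho\ne1$, the stated $L$ gives $R_L\le CR_\infty$. For $\rho=1$, it gives

$$\log(R_L/R_\infty)\le\frac{2m\log n}{(2m+1)^2L}\le\frac{2m}{2m+1}\log\log n,$$

and so $R_L\le(\log n/n)^{2m/(2m+1)}\le\psi_n$. Theorem 3 completes the proof. ∎
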